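# The Indeterminacies of Nonlinear Independent Component Analysis with Invertible Tanh Networks and Continuous Positive Source Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear independent component analysis (ICA) has many spurious solutions. In practice the mixing or separation system is a finite neural network, and it has been suggested that this restriction alone may remove them. We settle the question for tanh networks that are diffeomorphisms of $\mathbb R^n$ and for sources with continuous, everywhere positive densities. Depth, width, wiring and weights are arbitrary, and networks may be composed and inverted. This class is dense among all smooth diffeomorphisms. We prove that its only non-trivial indeterminacy is a rotation of Gaussianized sources, and that the rotation can involve only sources which are one-dimensional invertible networks of a Gaussian variable. Independence therefore implies separation if and only if at most one source is of this kind. No auxiliary variable, genericity or weakness of the nonlinearity is needed. Under the same conditions we obtain a consistent estimator over increasing compact families of networks, and identifiability of acyclic causal models whose mechanisms are tanh networks invertible in the noise. Counterexamples show that the result fails for uniform sources, and for activation functions arbitrarily close to tanh.

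**Keywords:** nonlinear ICA, identifiability, multi-layer perceptron, Darmois–Skitovich theorem, Ax–Schanuel theorem

## 1. Introduction

Independent component analysis (ICA) looks for a transformation of the observed data whose outputs are mutually independent. For invertible linear mixtures, the outputs are the original sources up to order and scale whenever at most one source is Gaussian (Comon, 1994). This theorem is the reason ICA can be used for blind source separation (BSS).

For general nonlinear mixtures, independent outputs may still be thorough mixtures of the sources (Hyvärinen and Pajunen, 1999). A simple construction makes each source Gaussian, rotates the resulting vector, and transforms each coordinate once more. Requiring the mapping to be smooth does not exclude all spurious solutions (Jutten et al., 2004).

Practical methods, however, search over neural networks, a much smaller class. Almeida (2003) separated nonlinear mixtures with a multi-layer perceptron (MLP) and credited the regularization supplied by the network itself. Zhang and Chan (2008) discussed this claim, found that direct connections from inputs to outputs usually help, and proposed to prefer the solution of minimal nonlinear distortion (MND). Their theorems assume that each output already depends on one source. For the remaining indeterminacies, which they considered impossible to list in general, they studied the Gaussianize-and-rotate construction as an example. This leaves a basic question: which spurious solutions can a finite network actually represent?

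We answer it for tanh networks that are diffeomorphisms of $\mathbb R^n$, when the source densities are continuous and everywhere positive. The example studied by Zhang and Chan turns out to be the complete list. It can mix only sources that are obtained from a Gaussian variable by a one-dimensional invertible network. Comon's theorem thus extends to these networks, with such sources in the role of the Gaussian ones. The nonlinearity may be arbitrarily strong, and the fitted network may be much larger than the true one.

Section 2 defines the networks. Section 3 gives the main theorem and its consequence for finite samples. Section 4 shows that the assumptions on the support and on the activation function cannot simply be dropped. Section 5 applies the result to causality discovery. The proofs are in the appendices.

## 2. Nonlinear ICA with Tanh Networks

We first recall the problem, and then describe the class of mappings.

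### 2.1 Nonlinear ICA

The observations are $\mathbf x=\mathcal F(\mathbf s)$, where $\mathbf s=(s_1,\dots,s_n)^T$ has independent components. A mapping $\mathcal G$ is a *solution* if $\mathbf y=\mathcal G(\mathbf x)$ has independent components. A bijection is *trivial* if it is a permutation followed by a component-wise transformation. A solution *separates* the sources if $T=\mathcal G\circ\mathcal F$ is trivial.

### 2.2 With Invertible Networks

A *network* is a mapping $T$ of the form

$$
T(\mathbf s)=\mathbf W\mathbf s+\mathbf C\boldsymbol\theta+\mathbf c,\qquad 
\theta_m=\tanh z_m,\qquad 
\mathbf z=\mathbf A\mathbf s+\mathbf B\boldsymbol\theta+\mathbf b. \tag{1}
$$

The weights are real, and the finitely many hidden units $\theta_m$ are real-analytic functions of $\mathbf s\in\mathbb R^n$. The matrix $\mathbf W$ holds the direct connections. When $\mathbf B$ is strictly lower triangular, Eq. 1 is a feedforward network with arbitrary depth, width and skip connections, and analyticity is automatic. Other $\mathbf B$ give implicit networks (Bai et al., 2019).

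Let $\mathcal N_n$ be the set of networks that are diffeomorphisms of $\mathbb R^n$ onto itself. Individual layers need not be invertible. Logistic units and leaky units $\alpha z+\tanh z$ can be rewritten in the form of Eq. 1. So can invertible residual networks (Behrmann et al., 2019) and additive coupling layers built from tanh units.

**Lemma 1** *(a) Every member of $\mathcal N_n$ has invertible $\mathbf W$. The set $\mathcal N_n$ is a group under composition. It contains the invertible affine mappings and the component-wise mappings with components in $\mathcal N_1$.*

*(b) Every $C^\infty$ diffeomorphism of $\mathbb R^n$ is a locally uniform limit of feedforward members of $\mathcal N_n$.*

The proof is in Appendix A. By part (a), a single analysis covers methods that model the mixing system by a network and methods that model the separation system by one.

### 2.3 Relation to Previous Works

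One line of work obtains identifiability from additional data, such as time segments or auxiliary variables (Hyvärinen and Morioka, 2016; Khemakhem et al., 2020). We use only the distribution of $\mathbf x$.

A second line constrains the structure of the mixing. Examples are post-nonlinear mixtures (Taleb and Jutten, 1999), conformal mappings (Buchholz et al., 2022) and sparse Jacobians (Zheng et al., 2022). Buchholz and Schölkopf (2024) proved approximate recovery for nearly linear or nearly isometric mixing, which gives quantitative support to the idea behind MND.

The closest results allow flexible mappings and constrain the sources. Kivva et al. (2022) treat piecewise affine networks with Gaussian mixture priors. Manring and Huang (2026) treat real-analytic mixing of Laplace-like sources, whose densities have kinks. The first step of our proof is in the same spirit: a source that stays mixed must have an analytic density. The main work is to handle all analytic densities, where no kink marks the source directions.

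Fefferman (1994) and Vlačić and Bölcskei (2021) recover a tanh network from its input–output mapping. In ICA neither the inputs nor their distribution is known.

Our main tool is the functional transcendence theorem of Ax (1971). We also use the classical differentiation argument for abelian relations of webs (see Pereira and Pirio, 2015) and elementary arguments on differential modules (see van der Put and Singer, 2003).

## 3. Investigation of the Indeterminacies

We describe the indeterminacy that remains within $\mathcal N_n$, and then show that there is no other.

### 3.1 Rotations of Gaussianized Sources

Let $q_j$ be the increasing function that makes $q_j(s_j)$ standard Gaussian, and let $\mathbf q=(q_1,\dots,q_n)$. For any orthogonal matrix $\mathbf U$ and any component-wise increasing $\mathbf r$, the mapping $\mathbf r\circ\mathbf U\circ\mathbf q$ preserves independence (Zhang and Chan, 2008, Section 4.2.1).

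We call $s_j$ *network-Gaussian* if $q_j\in\mathcal N_1$. Equivalently, $s_j$ is the image of a Gaussian variable under a member of $\mathcal N_1$. In that case $q_j(t)=ct+O(1)$ for some $c>0$, so

$$
-\log \Pr(s_j>t)\ \sim\ -\log \Pr(s_j<-t)\ \sim\ c^2t^2/2\qquad (t\to\infty).
$$

Hence logistic, Laplace, Student, log-gamma and generalized Gaussian sources with exponent other than 2 are not network-Gaussian.

### 3.2 For General Solutions

We make the following assumptions.

**A1:** The sources are independent, and each has a continuous, everywhere positive density on $\mathbb R$.

**A2:** The mixing system $\mathcal F$ belongs to $\mathcal N_n$.

**Theorem 1** *Under A1 and A2, let $\mathcal G\in\mathcal N_n$ be any solution. Then*

$$
\mathcal G\circ\mathcal F=\mathbf r\circ\mathbf U\circ\mathbf q
$$

*for a constant orthogonal matrix $\mathbf U$ and a component-wise increasing mapping $\mathbf r$. If column $j$ of $\mathbf U$ has more than one non-zero entry, then $s_j$ is network-Gaussian.*

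The proof is in Appendices B and C. In particular, each source that is not network-Gaussian is recovered by one output, up to a monotone transformation.

**Corollary 1** *Under A1 and A2, all solutions in $\mathcal N_n$ separate the sources if and only if at most one source is network-Gaussian.*

Indeed, an orthogonal matrix that is not a signed permutation has at least two columns with several non-zero entries. Conversely, if $q_1,q_2\in\mathcal N_1$, then rotating $(q_1(s_1),q_2(s_2))$ by 45 degrees gives a non-separating solution in $\mathcal N_n$, by Lemma 1.

#### 3.2.1 Remark

Independence of the inputs and of the outputs gives one equation linking the unknown log-densities to the Jacobian determinant. Suppose we could drive into saturation every hidden unit that is not a function of $s_1$ alone. The equation would then reveal the density of $s_1$.

Moving the input need not achieve this, because the input has only $n$ coordinates and there may be many more units. Ax's theorem shows that the exponentials of the unit inputs satisfy no unexpected algebraic relations. This allows the saturation to be carried out in formal series. It leaves two possibilities for a source that stays mixed: the source is network-Gaussian, or its density has infinite integral.

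### 3.3 For Finite Samples

Let $\mathcal K_1\subset\mathcal K_2\subset\cdots$ be subsets of $\mathcal N_n$ that are compact under locally uniform convergence. For example, consider the feedforward networks with at most $k$ hidden units, weights bounded by $k$, $|\det\mathbf W|\ge 1/k$, and absolute Jacobian determinant at least $1/k$ everywhere. These are proper local diffeomorphisms, hence diffeomorphisms. Together with their inverses they form such a set $\mathcal K_k$.

Given $N$ independent observations, let $\hat\varphi$ and $\hat\varphi_j$ be the joint and marginal empirical characteristic functions of $\mathcal G(\mathbf x)$. As in linear ICA (Chen and Bickel, 2005), we measure dependence by

$$
D_N(\mathcal G)=\int\Big|\hat\varphi(\boldsymbol\xi)-\prod_j\hat\varphi_j(\xi_j)\Big|^2e^{-\|\boldsymbol\xi\|^2}d\boldsymbol\xi .
$$

Let $(\hat k_N,\hat{\mathcal G}_N)$ minimize $D_N(\mathcal G)+k/\sqrt N$ over $k\ge1$ and $\mathcal G\in\mathcal K_k$.

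**Theorem 2** *Assume A1 and A2, that at most one source is network-Gaussian, and that $\mathcal F^{-1}$ lies in some $\mathcal K_k$. With probability one, the sequence $\hat{\mathcal G}_N$ is relatively compact and each of its limit points separates the sources.*

The proof is in Appendix D. The estimator needs neither the source densities nor the size of the true network.

## 4. On the Assumptions

Two constructions mark the limits of Corollary 1.

### 4.1 For Bounded Sources

Positivity in A1 cannot be dropped. Write $\delta_h\phi(t)=\phi(t+h)-\phi(t)$ and set

$$
S(x_1,x_2)=\big(\delta_{x_1}\delta_{1-x_1}\delta_{x_2}\delta_{1-x_2}\log\cosh\big)(1).
$$

The function $S$ vanishes on the boundary of the unit square. It is positive inside, because the fourth derivative of $\log\cosh$ is positive on $[1,3]$. Its first derivatives are linear combinations of tanh units. For small $\varepsilon>0$, the mappings

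$$
\mathcal G_1(\mathbf x)=(x_1,\ x_2+\varepsilon\,\partial_1S),\qquad 
\mathcal G_2(\mathbf x)=(x_1+\varepsilon\,\partial_2S,\ x_2)
$$

belong to $\mathcal N_2$. Both map the square onto itself and have Jacobian determinant $1+\varepsilon\,\partial_1\partial_2S$. So $\mathcal G_2\circ\mathcal G_1^{-1}$ sends two independent uniform sources to two independent uniform outputs.

If this mapping were trivial, $\partial_1S$ would depend on $x_2$ only. Then $S$ would be affine in $x_1$ and hence zero, which is false.

### 4.2 For Other Activation Functions

Let $\alpha>1$ and $\sigma(z)=\log\frac{1+\alpha e^z}{1+e^z}$. Consider the invertible network with one hidden unit

$$
y_1=s_2-\sigma(s_1+s_2),\qquad y_2=s_1+\sigma(s_1+s_2).
$$

It preserves area, and substitution shows that it preserves

$$
H(\mathbf s)=\alpha e^{s_1}+e^{-s_1}+e^{s_2}+e^{-s_2}.
$$

It therefore preserves the product density proportional to $e^{-H}$, whose tails are far from Gaussian. This is the discrete KdV map in logarithmic coordinates, and its independence property is due to Croydon and Sasada (2020); see also Sasada and Uozumi (2022).

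The function $\sigma$ is bounded, increasing and analytic. As $\alpha\to1$, the rescaled activation $2\sigma(2z)/\log\alpha-1$ converges to $\tanh z$ uniformly, along with each derivative. Thus Theorem 1 is not a consequence of smoothness and saturation alone.

## 5. Application to Causality Discovery

Linear ICA identifies linear acyclic causal models with non-Gaussian disturbances (Shimizu et al., 2006). Zhang and Chan (2008) added an MLP to absorb weak nonlinear distortion, and read the causal relations from the linear part. Theorem 1 allows the causal relations themselves to be strongly nonlinear.

Consider a directed acyclic graph and the model

$$
x_i=f_i(\mathbf x_{\mathrm{pa}(i)},e_i),\qquad i=1,\dots,n, \tag{2}
$$

with independent disturbances $e_i$. Each $f_i$ is a feedforward tanh network with direct connections, and depends on each of its arguments. For all values of the parents, it is a diffeomorphism of $\mathbb R$ in $e_i$. The disturbance need not be additive.

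**Theorem 3** *Suppose the disturbances in Eq. 2 satisfy A1 and at most one of them is network-Gaussian. Then every model of this form that generates the same distribution of $\mathbf x$ has the same graph.*

The proof is in Appendix E.

## 6. Conclusion

For sources with continuous positive densities, we have determined the indeterminacies of nonlinear ICA within the group of tanh networks that are diffeomorphisms of $\mathbb R^n$. Independence separates the sources unless two of them are network-Gaussian. In this precise sense, the network itself regularizes the problem.

The result concerns exact models. Since $\mathcal N_n$ is dense, large networks can approximate spurious solutions, a feature of dense classes stressed by Buchholz and Schölkopf (2024). Penalties such as MND, or the one in Theorem 2, therefore remain useful. Rates of convergence, the arctan activation, and networks with bounded range are not treated here.

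## Appendix A. Proof of Lemma 1

**Proof.** (a) If $\boldsymbol\xi^T\mathbf W=0$, then $\boldsymbol\xi^TT$ is bounded. As $T$ is onto, $\boldsymbol\xi=0$.

Substituting $\mathbf s=\mathbf W^{-1}(\mathbf y-\mathbf C\boldsymbol\theta-\mathbf c)$ into Eq. 1 represents $T^{-1}$ as a network with hidden units $\boldsymbol\theta\circ T^{-1}$. A composition $\tilde T\circ T$ is a network with hidden units $\boldsymbol\theta$ and $\tilde{\boldsymbol\theta}\circ T$. The other claims are immediate.

(b) This is the usual flow argument (cf. Teshima et al., 2020). After an affine change, the diffeomorphism $H$ fixes $0$ and has identity derivative there. Then $H_\tau(\mathbf x)=H(\tau\mathbf x)/\tau$ is a smooth path of diffeomorphisms from the identity to $H$, generated by a smooth time-dependent vector field.

Given a compact set, approximate this field uniformly near its trajectories by a one-hidden-layer tanh network $Y(\tau,\mathbf x)$ (Cybenko, 1989). By Gronwall's inequality, the flow of $Y$ approximates $H$ on the set. Since $Y$ is globally Lipschitz, sufficiently short Euler steps $\mathbf x\mapsto\mathbf x+hY(\tau,\mathbf x)$ belong to $\mathcal N_n$. Their compositions converge to the flow. (Q.E.D)

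## Appendix B. Algebraic Properties of the Hidden Units

Fix $T\in\mathcal N_n$ with $n\ge2$, and put $\mathbf y=T(\mathbf s)$. Constant hidden units are absorbed into the biases.

Let $\mathcal M$ be the fraction field of the complex-valued real-analytic functions of $\mathbf s\in\mathbb R^n$, with derivations $\partial_l=\partial/\partial s_l$. Define

$$
V^0=\operatorname{span}_{\mathbb C}(1,\theta_m),\qquad 
V=V^0+\operatorname{span}_{\mathbb C}(s_l),\qquad 
E=\mathbb C(e^v:v\in V).
$$

Note that $V^0\subset E$. Each $v\in V$ is uniquely $\mathbf a(v)^T\mathbf s+b$ with $b\in V^0$. We call $\mathbf a(v)$ its *linear part*. It is non-zero exactly when $v$ is unbounded. For unbounded $u\in V$, put

$$
\mathcal M_u=\{g\in\mathcal M:dg\wedge du=0\},\qquad 
V_u=V\cap\mathcal M_u,\qquad 
E_u=\mathbb C(e^v:v\in V_u).
$$

For $g\in\mathcal M_u$, define $g'\in\mathcal M_u$ by $dg=g'\,du$. If $du\wedge dv\ne0$, then $\mathcal M_u\cap\mathcal M_v=\mathbb C$.

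The space $V$ is also spanned by $V^0$ and the $y_l$. All these objects are therefore the same for $T^{-1}$, and the roles of $\mathbf s$ and $\mathbf y$ can be exchanged.

We use the following result.

**Ax's theorem** (Ax, 1971, Theorem 3). *Let $\mathcal D$ be a set of derivations of a field of characteristic zero, with common kernel $C$. Let $v_1,\dots,v_r,\rho_1,\dots,\rho_r$ be non-zero elements with $Xv_i=X\rho_i/\rho_i$ for all $X\in\mathcal D$. If the $v_i$ are $\mathbb Q$-linearly independent modulo $C$, then*

$$
\operatorname{trdeg}_C C(v_1,\dots,v_r,\rho_1,\dots,\rho_r)\ge r+\operatorname{rank}(Xv_i)_{X,i}.
$$

**Lemma 2**

*(a) If $v_1,\dots,v_r\in V$ are $\mathbb Q$-linearly independent modulo $\mathbb C$, then the $s_l$ and the $e^{v_i}$ are algebraically independent over $\mathbb C$. In particular, $E[\mathbf s]$ is a polynomial ring and $V\cap E=V^0$.*

*(b) For unbounded $u\in V$, we have $E[\mathbf s]\cap\mathcal M_u=E_u[u]$ and $E\cap\mathcal M_u=E_u$.*

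*(c) If $P\in E[\mathbf s]$, $0\neq\rho\in E$ and $dP=d\rho/\rho$, then $P\in V$.*

**Proof.** Take a finitely generated subgroup $\Lambda$ of $V/\mathbb C$ containing the $s_l$, the $z_m$, and the finitely many exponents under consideration. Let $v_1,\dots,v_r$ represent a basis of $\Lambda$. The field $K=\mathbb C(\mathbf s,e^{v_1},\dots,e^{v_r})$ contains $V$.

Ax's theorem for $\partial_1,\dots,\partial_n$ gives $\operatorname{trdeg}K=r+n$. This proves (a) for a basis of $\Lambda$, and hence for any independent family in $\Lambda$. In (c), if $P\notin V$, adding the pair $(P,\rho)$ would give $\operatorname{trdeg}K\ge r+n+1$.

For (b), choose the basis so that $v_1,\dots,v_p$ generate $\Lambda\cap(V_u/\mathbb C)$. This is possible because the quotient is torsion-free. Apply Ax's theorem to $v_{p+1},\dots,v_r$ and the derivations $(\partial_lu)\partial_k-(\partial_ku)\partial_l$. Their common kernel is $\mathcal M_u$, and the rank is $n-1$. So $K$ has transcendence degree at least $r-p+n-1$ over $K\cap\mathcal M_u$, and

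$$
\operatorname{trdeg}(K\cap\mathcal M_u)\le p+1.
$$

Since $\mathbf a(u)\ne0$, the subfield $K_u=\mathbb C(u,e^{v_1},\dots,e^{v_p})$ has transcendence degree $p+1$, and $K$ is purely transcendental over it. Hence $K\cap\mathcal M_u=K_u\subset E_u(u)$. Both claims follow because $u$ has degree one in $E[\mathbf s]$. (Q.E.D)

We now define the formal saturation. Fix an unbounded $u\in V$. Choose a $\mathbb Q$-linear map $\nu:V\to\mathbb R$ with kernel $V_u$. One exists because $\dim_{\mathbb Q}(V/V_u)\le\dim_{\mathbb Q}\mathbb R$. Choose also a $\mathbb Q$-linear complement $V^c$ of $V_u$.

By Lemma 2(a), the $e^v$ with $v\in V^c$ are linearly independent over $E_u$. Expanding denominators as geometric series embeds $E$ densely in the field $\hat E$ of formal series

$$
g=\sum_{v\in V^c}b_ve^v,\qquad b_v\in E_u,
$$

that have finitely many terms with $\nu(v)$ below any given bound. The *order* $\nu(g)$ is the least $\nu(v)$ that occurs. Put $\pi(g)=b_0$. The map $\pi$ is $E_u$-linear, and is multiplicative on elements of non-negative order.

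If $z_m\in V_u$, then $\pi(\theta_m)=\theta_m$. Otherwise $e^{2z_m}$ has non-zero order, so $\pi(\theta_m)=\pm1$ and $\theta_m-\pi(\theta_m)$ has positive order. Fix $\eta>0$ below all these finitely many positive orders. For $v=\mathbf a(v)^T\mathbf s+b\in V$, put

$$
v^\flat=\mathbf a(v)^T\mathbf s+\pi(b)\in V.
$$

Then $v-v^\flat\in E$ has order at least $\eta$.

**Lemma 3**

*(a) The field $E$ is closed under $\partial_l$, and $\nu(\partial_lg)\ge\nu(g)$. Thus $\partial_l$ extends continuously to $\hat E$.*

*(b) The space $V_u$ is spanned by $1$, $u$ and the $\theta_m$ with $z_m\in V_u$.*

*(c) If $v\in V$ is unbounded and $du\wedge dv\ne0$, then each element of $E_v$ expands as a series in the $e^\zeta$, $\zeta\in V_v$, with complex coefficients. Moreover, $\pi(E_v)=\mathbb C$.*

**Proof.** (a) With $\boldsymbol\Theta=\operatorname{diag}(1-\theta_m^2)$, Eq. 1 gives

$$
(\mathbf I-\boldsymbol\Theta\mathbf B)\frac{\partial\boldsymbol\theta}{\partial\mathbf s}=\boldsymbol\Theta\mathbf A.
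$$

Both $\det(\mathbf I-\boldsymbol\Theta\mathbf B)$ and its image under $\pi$ are polynomials in the $1-\theta_m^2$ with constant term 1. No such polynomial is the zero function: the construction of $\pi$ with $\mathbb C$ in place of $V_u$ sends it to 1.

So the determinant has order zero, and $\partial_lv$ lies in $E$ and has non-negative order for every $v\in V$. The claim follows for finite complex combinations of the $e^v$, and then for their quotients.

(b) Let $v\in V_u$. By Lemma 2(b), $v=\alpha u+b$ with $\alpha,b\in E_u$. Comparing linear parts gives $\alpha\in\mathbb C$. Hence $b\in V^0$, and $b=\pi(b)$ has the stated form.

(c) Since $V_u\cap V_v=\mathbb C$, the map $\nu$ is injective on $V_v/\mathbb C$. Each denominator therefore has a single term of least order, and the geometric series gives the expansion. Only a constant $\zeta$ contributes to order zero. (Q.E.D)

## Appendix C. Proof of Theorem 1

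Let $T=\mathcal G\circ\mathcal F$, and let $\Delta$ be its Jacobian determinant. We may assume $n\geq2$. The density of $\mathbf y$ is continuous and positive. By independence it is a product of continuous positive densities $\tilde p_k$. Write $p_j$ for the source densities.

### C.1 Reduction to Analytic Densities

Suppose $y_k$ is a function of a single $s_j$. Restricting Eq. 1 to the $j$th axis shows that this function belongs to $\mathcal N_1$. After a trivial transformation in $\mathcal N_n$, we may therefore assume that $y_j=s_j$ for $j$ outside a set $J$, and that no $y_j$ with $j\in J$ is a function of one source. If $J$ is empty we are done.

Otherwise let $\mathcal U=\{s_j,y_j:j\in J\}$. Distinct $u,v\in\mathcal U$ satisfy $du\wedge dv\neq0$ in $\mathcal M$. The change of variables formula gives

$$
\sum_{u\in\mathcal U}f_u=\log|\Delta|,\qquad 
f_{s_j}=\log p_j(s_j),\quad f_{y_j}=-\log\tilde p_j(y_j). \tag{3}
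$$

**Lemma 4** *For $j\in J$, the densities $p_j$ and $\tilde p_j$ are real-analytic on $\mathbb R$.*

**Proof.** We use two facts about the analytic wave front set (Hörmander, 1990, Theorems 8.4.5 and 8.5.1). It is empty over a point exactly when the function is analytic there. For a function of an analytic submersion $v$, it contains only multiples of $\nabla v$.

Fix $u\in\mathcal U$ and a value $a$. The hypersurface $\{u=a\}$ is connected and analytic. For $v\ne u$, the set on it where $\nabla v\parallel\nabla u$ is either nowhere dense or everything. The second case occurs for at most one $v$, say $v^*$, because $\mathbf s$ and $\mathbf y$ are coordinate systems. Choose a point of the hypersurface at which no other gradient is parallel to $\nabla u$.

Put $h=f_u+f_{v^*}$, omitting the second term if there is no $v^*$. Over the chosen point, the analytic wave front set of $h$ lies on the line through $\nabla u$. By Eq. 3 it also lies in a union of other lines. So it is empty, and $h$ is analytic near the point. This suffices if there is no $v^*$.

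Otherwise take an analytic vector field $X$ with $Xv^*=0$ and $Xu\not\equiv0$. Then $f_u'\,Xu=Xh$ in the sense of distributions. Choose a nearby analytic arc that crosses the hypersurface transversally and on which $Xu\not\equiv0$. Along it we see that $f_u'$ agrees with a meromorphic function of $u$ on a punctured neighborhood of $a$. Continuity of $f_u$ excludes a pole or a jump. So $f_u$ is analytic at $a$. (Q.E.D)

Thus $f_u\in\mathcal M_u$ for all $u\in\mathcal U$.

### C.2 The Log-Densities Are Iterated Integrals

In the next two lemmas, symmetry and relabeling allow us to take $u=s_1$. We use $\nu$, $\pi$ and $\flat$ for this $u$. Each $v^\flat$ is then an element of $V_u$ plus a linear form in $s_2,\dots,s_n$. By Lemma 3(a),

$$
\pi(\partial_lv)=\partial_lv^\flat\in E_u\qquad(v\in V). \tag{4}
$$

**Lemma 5** *For $u\in\mathcal U$, let $N_u$ be the $E_u$-span of $1,f_u,f_u',f_u'',\dots$. It has a finite basis $\phi_0=1,\phi_1,\dots,\phi_r$ in which each $\phi_p'$ is an $E_u$-combination of $\phi_0,\dots,\phi_{p-1}$.*

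**Proof.** By a *module* we mean a finite-dimensional vector space over $E$ on which the $\partial_l$ act and obey the product rule. The notion is the same in the coordinates $\mathbf y$, since the Jacobian matrix has entries in $E$.

*Step 1: finite dimension.* Differentiate Eq. 3 $k$ times. The entries of the tensor $\sum_uf_u^{(k)}(\nabla u)^{\otimes k}$ lie in the $E$-span of 1 and the derivatives of lower order. The gradients are pairwise non-proportional, so their $k$th tensor powers are linearly independent over $E$ for $k\ge|\mathcal U|$. By induction, all $f_u^{(k)}$ lie in one finite-dimensional $E$-space. Hence the $E$-span $M_u$ of $N_u$ is a module.

*Step 2: submodules.* Consider the derivations $X=\sum_lb_l\partial_l$ with $b_l\in E$ and $Xu=0$. They annihilate $N_u$, and by Lemma 2(b) their common kernel in $E$ is $E_u$.

Apply them to a shortest $E$-linear relation among elements of $N_u$, normalized to have one coefficient 1. All its coefficients must lie in $E_u$. So $M_u=E\otimes_{E_u}N_u$, and $N_u$ is finite-dimensional.

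Applying them to the reduced echelon basis of a submodule of $M_u$ likewise shows that this basis lies in $N_u$. The composition factors of $M_u$ are therefore the modules $E\otimes Q$, where $Q$ runs over the composition factors of $N_u$ under $g\mapsto g'$. Each such factor contains a non-zero vector annihilated by all the above $X$.

*Step 3: comparison with another variable.* Take $u=s_1$. Since $\mathbf W$ is invertible, at most one other $u^*\in\mathcal U$ has linear part parallel to that of $u$. Apply to Eq. 3 a derivation with coefficients in $E$ that sends $u$ to 1 and $u^*$, if present, to 0. This gives

$$
f_u'\in M':=E+\sum_{v\ne u,u^*}M_v,\qquad\text{so}\qquad M_u\subset Ef_u+M'.
$$

By the Jordan–Hölder theorem, each composition factor $E\otimes Q$ of $M_u$ is isomorphic either to $E$ or to a composition factor of some $M_v$ with $v\ne u,u^*$.

In the first case put $X=\partial_1$. In the second, choose $l\ge2$ with $a_l(v)\ne0$, and put

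$$
X=\partial_1-\frac{\partial_1v}{\partial_lv}\,\partial_l .
$$

In both cases $Xu=1$, and $X$ annihilates a non-zero vector of $E\otimes Q$. In the second case, Eq. 4 gives $\pi(\partial_lv)=a_l(v)\ne0$. So $X$ never lowers the order. Moreover, for each $\zeta\in V$, the element $\pi(X\zeta)$ equals

$$
\partial_1\zeta^\flat\qquad\text{or}\qquad 
\partial_1\zeta^\flat-\frac{a_l(\zeta)}{a_l(v)}\,\partial_1v^\flat .
$$

In either case it equals $w'$ for some $w\in V_u$.

*Step 4: the leading term.* In a basis of $Q$, differentiation acts on coordinate vectors as $\mathbf h\mapsto\mathbf h'+\mathbf R\mathbf h$, where $\mathbf R$ has entries in $E_u$. Step 3 gives a non-zero vector $\mathbf h$ over $E$ with $X\mathbf h+\mathbf R\mathbf h=0$.

Write $\mathbf h=e^\zeta\mathbf k$, where $\zeta\in V$ is chosen so that the least order of the entries of $\mathbf k$ is zero. Apply $\pi$ to $X\mathbf k+(X\zeta)\mathbf k+\mathbf R\mathbf k=0$. We get

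$$
(\pi\mathbf k)'+w'\,\pi\mathbf k+\mathbf R\,\pi\mathbf k=0 .
$$

Since $e^w\in E_u$, the vector $e^w\pi\mathbf k$ is a non-zero element of $Q$ with derivative zero. As $Q$ is irreducible, this element spans it. Lifting these elements along a composition series of $N_u$ that begins with $E_u\cdot1$ gives the required basis. (Q.E.D)

### C.3 The Form of the Densities

**Lemma 6** *Let $p$ be the density of $u\in\mathcal U$. There are a real unbounded $w\in V_u$ and a real $P\in E_u[u]$ such that*

$$
\frac{p'(u)}{p(u)}=\frac{w''}{w'}+P'. \tag{5}
$$

**Proof.** Take $u=s_1$. For a ring $R\subset\mathcal M$, let $R((t))$ denote the formal series with coefficients in $R$ and real exponents, finitely many of which lie below any bound. The $\partial_l$ act on the coefficients. Their common kernel in $\mathcal M((t))$ is $\mathbb C((t))$.

*Step 1: expansion near saturation.* For $v\in V^c$ define

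$$
[v]=e^v\sum_{k\ge0}\frac{(v^\flat-v)^k}{k!}\in\hat E .
$$

Then $[v_1+v_2]=[v_1][v_2]$ and $\partial_l[v]=(\partial_lv^\flat)[v]$.

The substitution $\sum b_ve^v\mapsto\sum b_v[v]$ differs from the identity by an additive map that raises the order by at least $\eta$. It is therefore bijective, with inverse given by a Neumann series. So every element of $\hat E$ is uniquely $\sum b_v[v]$, and we can define

$$
\iota\Big(\sum b_v[v]\Big)=\sum b_v\,e^{v^\flat}\,t^{\nu(v)}\in E((t)).
$$

The map $\iota$ is a ring homomorphism that preserves the order and fixes $E_u$. It commutes with each $\partial_l$, because $\partial_lb_v$ and $\partial_lv^\flat$ lie in $E_u$. Extend it to the polynomial ring $E[\mathbf s]$ by fixing $\mathbf s$. It still commutes with the $\partial_l$.

*Step 2: integration in the other variables.* Let $v\in\mathcal U$, $v\ne u$. In this step primes denote derivatives with respect to $v$. The order of an element of $E_v[v]$ means the least order of its coefficients.

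Since $v^\flat$ is unbounded, Eq. 4 shows that some $\partial_lv$ has order zero. If $z_m\in V_v$, then $z_m\notin V_u$, so $\theta_m'=\partial_l\theta_m/\partial_lv$ has order at least $\eta$. By Lemma 3(b), applied to $v$, each $\zeta\in V_v$ therefore has a constant $\alpha$ with $\nu(\zeta'-\alpha)\ge\eta$.

Given a complex polynomial $\beta$, choose a polynomial $\gamma$ with $\gamma'+\alpha\gamma=\beta$. Then

$$
\big(e^\zeta\gamma(v)\big)'=e^\zeta\beta(v)+\text{a term of order at least }\nu(\zeta)+\eta .
$$

By Lemma 3(c), every $g\in E_v[v]$ can thus be written as $G_0'+g_1$, with $G_0,g_1\in E_v[v]$, $\nu(G_0)\ge\nu(g)$ and $\nu(g_1)\ge\nu(g)+\eta$. Iterating gives $g=\sum_kG_k'$ with $\nu(G_k)\ge\nu(g)+k\eta$.

Let $R_v$ consist of all sums $\sum_it^{\tau_i}\iota(g_i)$ with $g_i\in E_v[v]$ and $\tau_i+\nu(g_i)\to\infty$. Then

$$
\mathbb C((t))\subset R_v\subset E[\mathbf s]((t)),
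$$

and $R_v$ is closed under addition and under multiplication by $\iota(E_v)$. By the preceding paragraph, every $r\in R_v$ has a primitive $r_1\in R_v$, meaning that $dr_1=r\,d\iota(v)$.

*Step 3: extension to the log-densities.* We construct an additive map

$$
\kappa:\sum_{v\in\mathcal U}M_v\to\mathcal M((t))
$$

that commutes with the $\partial_l$, satisfies $\kappa(bg)=\iota(b)\kappa(g)$ for $b\in E$, fixes $N_u$, and sends $N_v$ into $R_v$ for $v\ne u$.

On $M_u=E\otimes_{E_u}N_u$, put $\kappa(b\otimes g)=\iota(b)g$. Now treat the other $v$ one at a time, running through the basis $\phi_0,\phi_1,\dots$ of $N_v$ from Lemma 5. We have $\kappa(\phi_0)=1$. Suppose the earlier basis elements are in the current domain and are sent into $R_v$. Then $\kappa(\phi_p')\in R_v$, so Step 2 gives $r_1\in R_v$ with

$$
\partial_lr_1=\kappa(\phi_p')\,\iota(\partial_lv)=\kappa(\partial_l\phi_p)\qquad\text{for all }l .
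$$

If $\phi_p$ is outside the current domain, adjoin it and set $\kappa(\phi_p)=r_1$. The enlarged domain is again a module, and $\kappa$ still commutes with the $\partial_l$. If $\phi_p$ is already in the domain, then $\kappa(\phi_p)-r_1\in\mathbb C((t))$. In both cases $\kappa(\phi_p)\in R_v$.

*Step 4: the constant term.* By Eq. 4, $\pi(\Delta)=\det(\partial_ly_k^\flat)$. This matrix differs from $\mathbf W$ only in its first column. Expanding along that column gives

$$
\pi(\Delta)=w',\qquad w=(\det\mathbf W)\,s_1+O(1),
$$

with $w\in V_u$ real. Hence $\iota(\Delta)=w'(1+\epsilon)$, where $\epsilon\in E((t))$ has positive order. Differentiate Eq. 3 and apply $\kappa$:

$$
df_u=\frac{dw'}{w'}+d\Big(\log(1+\epsilon)-\sum_{v\ne u}\kappa(f_v)\Big).
$$

The series in parentheses has coefficients in $E[\mathbf s]$. Let $P$ be its coefficient of $t^0$. Then $df_u=dw'/w'+dP$, so $P\in\mathcal M_u$, and Lemma 2(b) gives $P\in E_u[u]$. This ring is closed under complex conjugation, so we may replace $P$ by its real part. (Q.E.D)

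### C.4 Reduction to Linear ICA

All indices below run over $J$. Let $P_j$ and $\tilde P_k$ be the functions that Lemma 6 gives for $s_j$ and $y_k$. By Eqs. 3 and 5, the differential of $\sum_jP_j-\sum_k\tilde P_k$ is $d\rho/\rho$ for some $\rho\in E$. Lemma 2(c) gives

$$
\sum_jP_j-\sum_k\tilde P_k\in V. \tag{6}
$$

This is a relation in the polynomial ring $E[\mathbf s]$, so we can differentiate it formally, holding $E$ fixed. Let a dot denote the formal derivative of a polynomial in $E_u[u]$. Put $g_j=\dot P_j$ and $\tilde g_k=\dot{\tilde P}_k$. Then

$$
g_j=\sum_kW_{kj}\,\tilde g_k+\text{const}. \tag{7}
$$

The rows of $\mathbf W$ outside $J$ are rows of the identity, so its $J\times J$ block is invertible. Hence $\tilde{\mathbf g}=\mathbf L\mathbf g+\text{const}$ for a real invertible matrix $\mathbf L$.

*The functions $g_j$ and $\tilde g_k$ lie in $V$.* A second formal derivative gives $\dot g_j=\sum_kW_{kj}^2\,\dot{\tilde g}_k$. Suppose $g_j$ is not constant, and write $d\dot g_j=\lambda\,dg_j$ with $\lambda\in\mathcal M_{s_j}$. By Eq. 7, some $dy_k$ has a non-zero coefficient in $dg_j$. Comparing the coefficients of this $dy_k$ shows that $\lambda\in\mathcal M_{y_k}$, so $\lambda\in\mathbb C$.

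Thus $\dot g_j-\lambda g_j$ is constant. Comparing degrees in $E_{s_j}[s_j]$ forces $\lambda=0$. So $\dot g_j$ is constant, which is also true when $g_j$ is constant. Using $\mathbf L$, we conclude that

$$
g_j=c_js_j+b_j,\qquad \tilde g_k=\tilde c_ky_k+\tilde b_k,
$$

with constants $c_j,\tilde c_k$ and with $b_j\in E_{s_j}$, $\tilde b_k\in E_{y_k}$.

Eq. 7 now gives $b_j-\sum_kW_{kj}\tilde b_k\in V^0$. Apply the map $\pi$ for $u=s_j$. It fixes $b_j$, preserves $V^0$, and sends each $\tilde b_k$ to a constant by Lemma 3(c). Hence $b_j\in V^0$. So all $g_j$, and then all $\tilde g_k$, lie in $V$. In particular, $\tilde b_k\in V^0$.

*None of them is constant.* We have

$$
P_j=\tfrac12c_js_j^2+b_js_j+h_j,\qquad 
\tilde P_k=\tfrac12\tilde c_ky_k^2+\tilde b_ky_k+\tilde h_k,
$$

with $h_j\in E_{s_j}$ and $\tilde h_k\in E_{y_k}$. Taking the term of degree zero in $E[\mathbf s]$ in Eq. 6 shows that $\sum_jh_j-\sum_k\tilde h_k$ is a polynomial in the hidden units. Applying $\pi$ for each $u\in\mathcal U$ shows that every $h_j$ and $\tilde h_k$ is such a polynomial. They are therefore bounded.

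Suppose $g_j$ were a constant $c$. Then $P_j=cs_j+O(1)$, and Eq. 5 would give

$$
p_j(s_j)=|w'(s_j)|\,e^{cs_j+O(1)} .
$$

The function $w$ is unbounded on both half-lines, so $|w'|$ has infinite integral over each. The exponential factor is bounded below on at least one of them. This contradicts $\int p_j=1$. The same argument applies to $\tilde g_k$.

*They are Gaussian.* Regard $\mathbf g$ and $\tilde{\mathbf g}=\mathbf L\mathbf g+\text{const}$ as real random vectors. Each has independent, non-degenerate components.

Suppose column $j$ of $\mathbf L$ had only one non-zero entry, $L_{kj}$. Deleting row $k$ and column $j$ leaves an invertible matrix, so $(g_i)_{i\ne j}$ is a function of $(\tilde g_i)_{i\ne k}$. Then $\xi=\tilde g_k-L_{kj}g_j$ is independent of $g_j$, and also of $\tilde g_k$. The characteristic functions satisfy

$$
|\varphi_{\tilde g_k}|=|\varphi_{L_{kj}g_j}|\,|\varphi_\xi|=|\varphi_{\tilde g_k}|\,|\varphi_\xi|^2 .
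$$

So $|\varphi_\xi|=1$ near the origin, and $\xi$ is almost surely constant. By A1 it is constant everywhere. This puts the non-constant $\tilde g_k$ in $\mathcal M_{s_j}\cap\mathcal M_{y_k}=\mathbb C$, a contradiction.

Every column of $\mathbf L$ thus has at least two non-zero entries. The Darmois–Skitovich theorem (Kagan et al., 1973) states that if two linear forms in independent variables are independent, then each variable occurring in both is Gaussian. Hence all $g_j$, and therefore all $\tilde g_k$, are Gaussian.

*Conclusion.* As a function of $s_j$, $g_j$ has no critical point. Otherwise, by A1, it would fall in an interval of length $O(\delta^2)$ with probability at least a constant times $\delta$. This is impossible for a non-degenerate Gaussian variable.

So $g_j$ is a diffeomorphism of $\mathbb R$. Since $g_j\in V$, restriction to the $j$th axis shows that $g_j\in\mathcal N_1$. The function $q_j$ is an affine function of $g_j$, so $s_j$ is network-Gaussian for every $j\in J$.

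In the same way, the Gaussianization $\tilde q_k$ of $y_k$ is an affine function of $\tilde g_k$. Including the indices outside $J$, we obtain $\tilde{\mathbf q}(\mathbf y)=\mathbf U\mathbf q(\mathbf s)+\text{const}$ for a constant matrix $\mathbf U$. Both random vectors are standard Gaussian, so the constant is zero and $\mathbf U$ is orthogonal. Its columns outside $J$ have a single non-zero entry. Undoing the trivial transformation of Section C.1 only permutes the rows of $\mathbf U$ and changes their signs. Take $\mathbf r=\tilde{\mathbf q}^{-1}$. (Q.E.D)

## Appendix D. Proof of Theorem 2

**Proof.** Let $\mathcal F^{-1}\in\mathcal K_{k_0}$. Centered averages of $N$ independent uniformly bounded variables have sixth moments $O(N^{-3})$. By Jensen's inequality, the third moment of $D_N(\mathcal F^{-1})$ is therefore $O(N^{-3})$. Markov's inequality and the Borel–Cantelli lemma show that, almost surely, $D_N(\mathcal F^{-1})\le N^{-3/5}$ for all large $N$. For these $N$,

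$$
D_N(\hat{\mathcal G}_N)+\hat k_N/\sqrt N\le N^{-3/5}+k_0/\sqrt N .
$$

So eventually $\hat k_N\le k_0$, which gives relative compactness. Also $D_N(\hat{\mathcal G}_N)\to0$.

Almost surely, the empirical law of $\mathbf x$ converges weakly to its true law. Suppose a subsequence of $\hat{\mathcal G}_N$ converges locally uniformly to $\mathcal G\in\mathcal K_{k_0}$. Along it, the empirical law of $\hat{\mathcal G}_N(\mathbf x)$ converges weakly to the law of $\mathcal G(\mathbf x)$. By dominated convergence, the characteristic function of $\mathcal G(\mathbf x)$ factorizes. Hence $\mathcal G$ is a solution, and Corollary 1 applies. (Q.E.D)

## Appendix E. Proof of Theorem 3

**Proof.** The mapping $\mathbf e\mapsto\mathbf x$ is a bijective feedforward network whose Jacobian matrix is non-singular and triangular in a causal order. It lies in $\mathcal N_n$, and so does its inverse $\mathcal G$. The component $\mathcal G_i$ depends on exactly $x_i$ and its parents.

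Let $\tilde{\mathcal G}$ be the corresponding mapping for a second model. It is a solution. By Corollary 1, $\tilde{\mathcal G}_i=h_i\circ\mathcal G_{\tau(i)}$ for a permutation $\tau$ and invertible functions $h_i$.

Since $\tilde{\mathcal G}_i$ depends on $x_i$, either $\tau(i)=i$ or $i\to\tau(i)$ is an edge of the first graph. That graph is acyclic, so $\tau$ is the identity. Thus $\tilde{\mathcal G}_i$ and $\mathcal G_i$ depend on the same variables, and the parent sets agree. (Q.E.D)

## References

L.B. Almeida. MISEP – linear and nonlinear ICA based on mutual information. *Journal of Machine Learning Research*, 4:1297–1318, 2003.

J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93(2):252–268, 1971.

S. Bai, J.Z. Kolter, and V. Koltun. Deep equilibrium models. In *Advances in Neural Information Processing Systems*, 2019.

J. Behrmann, W. Grathwohl, R.T.Q. Chen, D. Duvenaud, and J.-H. Jacobsen. Invertible residual networks. In *International Conference on Machine Learning*, 2019.

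S. Buchholz, M. Besserve, and B. Schölkopf. Function classes for identifiable nonlinear independent component analysis. In *Advances in Neural Information Processing Systems*, 2022.

S. Buchholz and B. Schölkopf. Robustness of nonlinear representation learning. In *International Conference on Machine Learning*, 2024.

A. Chen and P.J. Bickel. Consistent independent component analysis and prewhitening. *IEEE Transactions on Signal Processing*, 53(10):3625–3632, 2005.

P. Comon. Independent component analysis, a new concept? *Signal Processing*, 36(3):287–314, 1994.

D.A. Croydon and M. Sasada. Detailed balance and invariant measures for systems of locally-defined dynamics. arXiv:2007.06203, 2020.

G. Cybenko. Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals and Systems*, 2:303–314, 1989.

C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10(3):507–555, 1994.

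L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, second edition, 1990.

A. Hyvärinen and H. Morioka. Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. In *Advances in Neural Information Processing Systems*, 2016.

A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12(3):429–439, 1999.

C. Jutten, M. Babaie-Zadeh, and S. Hosseini. Three easy ways for separating nonlinear mixtures? *Signal Processing*, 84(2):217–229, 2004.

A.M. Kagan, Y.V. Linnik, and C.R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

I. Khemakhem, D.P. Kingma, R.P. Monti, and A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. In *International Conference on Artificial Intelligence and Statistics*, 2020.

B. Kivva, G. Rajendran, P. Ravikumar, and B. Aragam. Identifiability of deep generative models without auxiliary information. In *Advances in Neural Information Processing Systems*, 2022.

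I. Manring and K. Huang. Kinks vs. smoothness: Identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926, 2026.

J.V. Pereira and L. Pirio. *An Invitation to Web Geometry*. Springer, 2015.

M. Sasada and R. Uozumi. Yang–Baxter maps and independence preserving property. arXiv:2212.00963, 2022.

S. Shimizu, P.O. Hoyer, A. Hyvärinen, and A.J. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7:2003–2030, 2006.

A. Taleb and C. Jutten. Source separation in post-nonlinear mixtures. *IEEE Transactions on Signal Processing*, 47(10):2807–2820, 1999.

T. Teshima, K. Tojo, M. Ikeda, I. Ishikawa, and K. Oono. Universal approximation property of neural ordinary differential equations. arXiv:2012.02414, 2020.

M. van der Put and M.F. Singer. *Galois Theory of Linear Differential Equations*. Springer, 2003.

V. Vlačić and H. Bölcskei. Affine symmetries and neural network identifiability. *Advances in Mathematics*, 376, 2021.

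K. Zhang and L. Chan. Minimal nonlinear distortion principle for nonlinear independent component analysis. *Journal of Machine Learning Research*, 9:2455–2487, 2008.

Y. Zheng, I. Ng, and K. Zhang. On the identifiability of nonlinear ICA: Sparsity and beyond. In *Advances in Neural Information Processing Systems*, 2022.
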